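\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\An}{\mathsf{A}}
\newcommand{\Di}{\mathsf{D}}
\newcommand{\Qu}{\mathsf{Q}}
\newcommand{\occ}{^{\mathrm{occ}}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{On the Digital, Analog and Quantum Sample Complexity of the Bandwidth of Periodic Bandlimited Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bandwidth of a computable signal of finite energy can, in general, be approximated only from below. Boche, B\"ock and M\"onich asked whether analog hardware could do better, and compared the problem with quantum period finding. We study both points for machines that see a signal through point samples. The signals are periodic, have bounded fourth moment, and depend on a fixed number \(d\) of variables. Bandwidth is measured with respect to a symmetric convex band \(K\). The task is to find a lower bound that, up to \(n\) binary places, misses at most a fixed small amount of energy. The period is of size \(2^{O(n)}\) and large enough to resolve these places.

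A quantum machine needs a number of samples that is independent of \(n\). For a classical machine, even one that reads exact values at adaptively chosen real positions, polynomially many samples suffice if and only if \(K\) can be approximated to \(n\) places by polytopes with polynomially many facets. Thus the quantum advantage is at most polynomial in \(n\) for \(d=1\), and exponential for the Euclidean ball with \(d\ge2\). For the ball and the occupied bandwidth, the classical sample complexity is \(2^{(d-1)n/2}\) up to polynomial factors in \(n\). The main tool is a simulation theorem that applies to every task: if a signal contains weak Gaussian noise in its own band, then exact sampling at arbitrary positions can be simulated, with polynomial overhead, by finite-precision sampling on the grid.
\end{abstract}

\section{Introduction}

A sampling theorem can be applied only when a band containing the spectrum of the signal is known \cite{Sha}. Boche, B\"ock and M\"onich \cite{BBM} determined how far the smallest such band is from being computable. The actual bandwidths \(B(f)\) of computable signals in the Bernstein spaces are exactly the numbers in \(\Sigma_1\cap[0,\pi]\), that is, the limits in \([0,\pi]\) of non-decreasing computable sequences. Without a restriction in the time domain, they are exactly the numbers in \(\Pi_2\cap[0,\pi]\). Even for well-behaved signals, therefore, a digital computer can only produce better and better lower bounds.

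That work closes with two observations on other kinds of hardware. It asks whether an analog or neuromorphic computer could estimate the bandwidth to any accuracy. It also notes the resemblance to period finding, the source of the quantum advantage in Shor's algorithms \cite{Shor}. To compare the three kinds of machines, one needs a task that all of them can solve and a resource that all of them use. We ask for a lower bound on \(B(f)\) that, up to an error \(\delta\), leaves out energy at most \(\epsilon\), and we count the samples needed to find it. This leads to three questions.
\begin{enumerate}
\item An analog machine may read exact values at arbitrary real positions. Can it learn much more than a digital machine that reads rounded values on the grid?
\item Does the bandwidth, like the period, admit an exponential quantum advantage? If so, for which bands?
\item How large is the advantage for the isotropic bandwidth of an image or a spatial field?
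\end{enumerate}
We address these questions for signals of a known period \(N\) in \(d\) variables, with \(d\) fixed. For the second and third question, the signals have bounded fourth moment, \(\epsilon\) is a small constant, and \(N\) is at least a constant multiple of \(1/\delta\).

The answer to the first question is no, as soon as the signal contains some Gaussian noise (Theorem~\ref{th:sim}). If the noise extends a fixed distance beyond the band of the signal, then \(q\) analog samples can be replaced by \(O(q\log^dN)\) digital ones. If it is confined to the same convex band as the signal, then \(O(q^{3d+1}\log^dN)\) suffice. The noise power may be any fixed inverse power of \(N\). The noise is part of the signal and is not drawn afresh for each measurement. The analog machine still sees exact values of one entire function, and can extract high derivatives from them.

The answer to the second question depends only on the shape of the band \(K\). Let \(F_K(\delta)\) be the least number of facets of a polytope that approximates \(K\) within a factor \(1+\delta\). A quantum machine needs \(O(1)\) samples, whereas the analog complexity \(\An\) and the digital complexity \(\Di\) satisfy
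\[
 \frac{c\,F_K(\delta^{1/3})^{1/(6d^2+2d)}}{\log(1/\delta)}
 \le \An\le \Di\le C\,F_K(c\delta)^2\log^{2d+4}N
\]
(Theorems~\ref{th:quantum} and~\ref{th:geometry}). For \(\delta=2^{-n}\) and \(N\le2^{O(n)}\), the classical cost is polynomial in \(n\) for an interval or a polytope, and exponential for a disc.

For the third question, we determine the exponent for the occupied bandwidth, which is defined by a fixed amount of out-of-band energy. For the ball with \(d\ge2\), both classical complexities equal \(\delta^{-(d-1)/2}\) up to logarithmic factors (Theorem~\ref{th:ball}). For the actual bandwidth we prove a power lower bound, but do not determine the exponent.

The quantum algorithm is ordinary Fourier sampling \cite{BV}, so the work lies on the classical side. The closest lower bounds that we know of are those for Forrelation \cite{AA,RT,BS}. They compare Gaussian vectors whose coordinates are read one at a time, and they use the fresh randomness in each coordinate. Exact samples of an exactly bandlimited signal can be arbitrarily strongly correlated, so these arguments do not apply directly. The simulation theorem removes this obstacle. A second step then turns the failure of polytope approximation into Fourier decay of a measure on the boundary of \(K\), without any smoothness assumption.

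Sections~\ref{sec:signals} and~\ref{sec:machines} introduce the signals and the machines. Section~\ref{sec:sim} proves the simulation theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the algorithms and the lower bound method, which Section~\ref{sec:geometry} combines. Section~\ref{sec:conclusion} discusses related work and the limits of the results.

\section{Bandlimited Signals}\label{sec:signals}

Let \(\Ball\) be the closed Euclidean unit ball of \(\R^d\). A \emph{band} is a compact convex set \(K=-K\) with \(r\Ball\subseteq K\subseteq\Ball\) for some \(r>0\). We write \(\|\cdot\|_K\) for the norm with unit ball \(K\), and \(H_K(e)=\max_{\omega\in K}e\cdot\omega\). The letters \(c,C\) denote positive constants that depend only on \(d\) and \(r\) and may change from line to line. The constants \(c_\epsilon,C_\epsilon\) may also depend on \(\epsilon\).

Let \(N\ge2\) be a power of two, and put
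\[
 G=(\Z/N\Z)^d,\qquad \Gamma=\tfrac{2\pi}{N}\Z^d,\qquad \Lambda=\Gamma\cap[-\pi,\pi)^d .
\]
\begin{definition}
A \emph{signal} is a function \(f(t)=\sum_{\omega\in\Lambda}\hat f(\omega)e^{i\omega\cdot t}\), \(t\in\R^d\). Its \emph{spectrum} is the support of \(\hat f\). We set \(\|f\|_p=(N^{-d}\sum_{x\in G}|f(x)|^p)^{1/p}\) and call \(f\) \emph{admissible} if \(\|f\|_4\le1\).
\end{definition}
A signal is determined by its values on \(G\), and every signal bounded by one is admissible.

\begin{definition}
The out-of-band energy and the \emph{occupied bandwidth} of \(f\) are
\[
 E_f(\sigma)=\sum_{\|\omega\|_K>\sigma}|\hat f(\omega)|^2,\qquad
 B_\epsilon(f)=\min\{\sigma\ge0:E_f(\sigma)\le\epsilon\}.
\]
The \emph{actual bandwidth} is \(B(f)=B_0(f)\).
\end{definition}
For \(d=1\) and \(K=[-1,1]\), the number \(B(f)\) is the exponential type of \(f\), as in \cite{BBM}. The numbers \(B_\epsilon(f)\) increase to \(B(f)\) as \(\epsilon\) decreases to zero.

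\begin{definition}
\(F_K(\delta)\) is the least number of facets of a polytope \(P\) with \(K\subseteq P\subseteq(1+\delta)K\).
\end{definition}

A \emph{Gaussian signal} \(W\) has independent, centered, circularly symmetric complex Gaussian coefficients. Its \emph{density} is \(P_W(\omega)=N^d\,\E|\hat W(\omega)|^2\). If \(P_W\equiv v\), then the values \(W(x)\), \(x\in G\), are independent with variance \(v\).

For a function \(p\) on \(\Gamma\), write \(f[p]=\sum_{\omega\in\Lambda}\hat f(\omega)p(\omega)\). Then \(f(t)=f[e_t]\), where \(e_t(\omega)=e^{i\omega\cdot t}\). The covariance of \(W[p]\) and \(W[p']\) is
\[
 \langle p,p'\rangle_W=N^{-d}\sum_{\omega\in\Lambda}P_W(\omega)p(\omega)\overline{p'(\omega)}.
\]
Suppose that \(p_1,p_2,\dots\) are orthonormal for this form, and that each \(p_j\) is chosen as a function of \(W[p_1],\dots,W[p_{j-1}]\). By unitary invariance of the Gaussian law, the \(W[p_j]\) are then independent standard complex Gaussians.

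\section{Digital, Analog and Quantum Sampling Machines}\label{sec:machines}

All machines know \(K\), \(N\) and the accuracy parameters. They may be randomized and adaptive, and their internal operations are arbitrary measurable ones. The cost is the worst-case number of samples.
\begin{itemize}
\item An \emph{analog machine} chooses points \(t\in\R^d\) and receives the exact numbers \(f(t)\). This includes real number machines \cite{BSS} with point access to \(f\).
\item A \emph{digital machine} fixes a precision \(\tau>0\), chooses points \(x\in G\), and receives binary words representing numbers \(\tilde f(x)\) with \(|\tilde f(x)-f(x)|\le\tau\). It must work for every such table \(\tilde f\).
\item A \emph{quantum machine} reads the same table in superposition. One sample is one application of \(|x\rangle|z\rangle\mapsto|x\rangle|z\oplus\tilde f(x)\rangle\).
\end{itemize}
An arbitrarily weak component can change \(B(f)\) by a large amount, so every finite-precision formulation has to disregard some energy.

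\begin{definition}
A machine solves the \emph{actual bandwidth problem} if, for every admissible \(f\), its output \(b\) satisfies
\[
 B_\epsilon(f)-\delta\le b\le B(f)
\]
with probability at least \(2/3\). It solves the \emph{occupied bandwidth problem} if the same holds with \(B_{\epsilon/2}(f)\) in place of \(B(f)\). The least costs in the three models are denoted by \(\An,\Di,\Qu\) and by \(\An\occ,\Di\occ,\Qu\occ\), respectively.
\end{definition}

A solution of the second problem also solves the first. Moreover, \(\An\le\Di\) and \(\An\occ\le\Di\occ\). If the energy within distance \(\delta\) of the band edge exceeds \(\epsilon\), then a correct output is within \(2\delta\) of \(B(f)\).

In all statements about these problems we assume
\begin{equation}\label{eq:standing}
 0<\epsilon\le1,\qquad 0<\delta\le\delta_0,\qquad N\ge\frac{2\pi\sqrt d}{r\delta},
\end{equation}
where \(\delta_0=\delta_0(d,r)\) is sufficiently small. The last condition says that the frequency grid resolves the accuracy \(\delta\).

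\section{Digital Simulation of Analog Sampling}\label{sec:sim}

For \(\Theta\subseteq\Lambda\) and \(h\in(0,1]\), put \(\Theta_j=\Gamma\cap(\Theta+[-jh,jh]^d)\). For a function \(g\) on \(\Lambda\), put \(\check g(x)=N^{-d}\sum_{\omega\in\Lambda} g(\omega)e^{-i\omega\cdot x}\). This transform takes products to convolutions on \(G\). We call \(p\) \emph{normalized} if \(N^{-d}\sum_{\omega\in\Theta_3}|p(\omega)|^2\le1\).

A normalized combination of the \(e_t\) may have huge coefficients that almost cancel. It can then depend on grid values far from all the sampling positions. The next lemma shows that it still depends on few grid values.

\begin{lemma}\label{le:local}
Let \(\Theta_3\subseteq\Lambda\) and \(\gamma\in(0,1)\). There is a function \(\chi:\Lambda\to[0,1]\), equal to one on \(\Theta\) and supported in \(\Theta_2\), such that \(Tp=(\chi p)^{\vee}\) has the following property. For all \(t_1,t_2,\dots\in\R^d\) there are sets \(S_1\subseteq S_2\subseteq\dots\subseteq G\), with \(S_j\) depending only on \(t_1,\dots,t_j\), such that
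\[
 |S_j|\le Cj\bigl(h^{-1}\log(N/\gamma)\bigr)^d
\]
and \(|Tp|\le\gamma\) outside \(S_j\) for every normalized \(p\in V_j=\operatorname{span}(e_{t_1},\dots,e_{t_j})\).
\end{lemma}
\begin{proof}
Let \(M\) be the least integer with \(4^M>N^{3d}/\gamma\). Put \(L=4\pi M/h\), \(\ell=\lfloor N/L\rfloor\), and
\[
 w(x)=\prod_{i=1}^d\Bigl(\frac1{2\ell+1}\sum_{|k|\le\ell}\cos\frac{2\pi kx_i}{N}\Bigr)^{2M}.
\]
Then \(0\le w\le w(0)=1\), and \(\hat w\) is an even probability distribution on \(\Gamma\cap[-h,h]^d\). Let \(\dist\) be the maximum distance on \(G\). The inner average has modulus at most \(N/(2(2\ell+1)|x_i|)\) for \(|x_i|\le N/2\), and \(2\ell+1\ge N/L\). Hence \(w(x)\le4^{-M}\) if \(\dist(x,0)\ge L\). Set \(\chi=\ind_{\Theta_1}*\hat w\). This function has the required values and support, and \(|\check\chi|\le w\).

Let \(p\in V_j\) be normalized, and put \(a_p=(\ind_{\Theta_3}p)^\vee\), so that \(|a_p|\le1\). The space \(V_j\) is invariant under translations of \(\Gamma\). For each \(z\in G\), it therefore contains
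\[
 p_z(\omega)=\sum_u\hat w(u)e^{iu\cdot z}p(\omega-u).
\]
On \(\Theta_2\), this sum uses only values of \(p\) on \(\Theta_3\). Consequently,
\begin{equation}\label{eq:pieces}
 Tp_z=\check\chi*\bigl(w(\cdot-z)\,a_p\bigr),\qquad
 \sum_{z\in G}Tp_z=\Bigl(\sum_{x\in G}w(x)\Bigr)Tp .
\end{equation}
With \(\kappa=\gamma N^{-d}\), the first identity gives
\begin{equation}\label{eq:far}
 |Tp_z(x)|\le N^d4^{-M}<\kappa N^{-d}\qquad\text{if }\dist(x,z)\ge2L.
\end{equation}

Call \(z\) \emph{active at step \(j\)} if \(\max|Tp_z|\ge\kappa\) for some normalized \(p\in V_j\). Suppose that \(z_1,\dots,z_k\) are active and have mutual distances at least \(4L\). Choose witnesses \(p^{(1)},\dots,p^{(k)}\) and points \(x_1,\dots,x_k\) at which the respective maxima are attained. By \eqref{eq:far}, \(\dist(x_i,z_i)<2L\), and so \(\dist(x_{i'},z_i)>2L\) for \(i'\ne i\). Since \(k\le N^d\), the matrix \((Tp^{(i)}_{z_i}(x_{i'}))_{i,i'}\) is strictly diagonally dominant. Thus \(k\le\dim V_j\le j\).

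Active points remain active at later steps. Using a fixed ordering of \(G\), we maintain an increasing family of maximal \(4L\)-separated sets of active points. Let \(S_j\) consist of the points within distance \(6L\) of the \(j\)-th set. Then \(|S_j|\le j(12L+1)^d\). A point \(x\notin S_j\) is at distance more than \(2L\) from every active point. Hence \(|Tp_z(x)|\le\kappa\) for all \(z\), active or not. The second identity in \eqref{eq:pieces} yields \(|Tp(x)|\le N^d\kappa=\gamma\).
\end{proof}

We write \(y^\chi\) for the signal with coefficients \(\chi\hat y\). Distances between distributions are total variation distances.

\begin{lemma}\label{le:sim}
Let \(\Theta_3\subseteq\Lambda\) and \(\alpha,v\in(0,1]\). Take \(\chi\) from Lemma~\ref{le:local} with \(\gamma=\frac12\alpha\sqrt v\,N^{-2d}\). Let \(W\) be a Gaussian signal with \(P_W\ge v\) on \(\Theta_3\). For every analog machine with \(q\) samples there is a digital machine, with precision \(\gamma\) and at most
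\[
 Cq\bigl(h^{-1}\log(N/(\alpha v))\bigr)^d
\]
samples, whose output on any signal \(y\) is within distance \(\alpha(1+\|y\|_2)/2\) of the output of the analog machine on \(y^\chi+W\).
\end{lemma}
\begin{proof}
Let \(f=y^\chi+W\). Apply the Gram--Schmidt process for \(\langle\cdot,\cdot\rangle_W\) to the queries \(e_{t_j}\) as they arrive. If a residual \(p\) has norm zero, then it vanishes on the support of \(P_W\). In that case \(f[p]=0\), and the answer is determined by the earlier ones. At most \(N^d\) queries have a nonzero residual. For such a query, let \(p_j\in V_j\) be the residual divided by its norm. Given the past, the answer is equivalent to
\[
 f[p_j]=\sum_{x\in G}y(x)\,Tp_j(x)+W[p_j],
\]
and \(W[p_j]\) is a standard complex Gaussian independent of the past.

The digital machine reads \(y\) on \(S_j\). In place of \(f[p_j]\), it uses \(\sum_{x\in S_j}\tilde y(x)Tp_j(x)\) plus a fresh standard complex Gaussian. The function \(\sqrt v\,p_j\) is normalized. Thus \(|Tp_j|\le v^{-1/2}\) everywhere, and \(|Tp_j|\le\gamma v^{-1/2}\) outside \(S_j\). The two conditional means therefore differ by at most \(\gamma v^{-1/2}N^d(1+\|y\|_2)\). This also bounds the distance between the two conditional laws. Couple the two runs step by step and sum over at most \(N^d\) steps. In total, only the values on \(S_q\) are read.
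\end{proof}

Lemma~\ref{le:sim} needs noise outside the band of the signal, and such noise changes the actual bandwidth. We show next that a sufficiently thin layer of it goes unnoticed. For fixed \(v\), let \(W_\sigma\) be the Gaussian signal with density \(v\ind_{\sigma K}\).

\begin{lemma}\label{le:edge}
Let \(1/N\le h\le c\,q^{-3}\), and let \(s\) have its spectrum in \(K\). The outputs of an analog machine with \(q\) samples on \(s+W_1\) and on \(s+W_{1+h}\) are within distance \(Cq^3h\).
\end{lemma}
\begin{proof}
We first show that every linear combination \(p\) of \(q\) functions \(e_t\) satisfies
\begin{equation}\label{eq:extra}
 \sum_{\omega\in\Gamma\cap(1+h)K}|p(\omega)|^2\le e^{Cq^2h}\sum_{\omega\in\Gamma\cap K}|p(\omega)|^2 .
\end{equation}
The one-dimensional step is Hal\'asz's device from the theory of power sums \cite{Hal}; compare \cite{Erd,Zha}. For \(\ell\ge1\), let \(\Phi(\theta)=|\sum_{k=0}^\ell e^{ik\theta}|^2/(\ell+1)^2\). This function has mean \(1/(\ell+1)\), and \(1-\Phi(\theta)\ge c\min(1,\ell^2\theta^2)\) on \([-\pi,\pi]\). So the mean of \(\log(1-\Phi)\) is at least \(-C/\ell\). Take the Fej\'er--Riesz factor of \(1-\Phi\) without zeros in the open unit disc, and divide it by its value at zero. By Jensen's formula, the resulting polynomial \(U\) of degree at most \(\ell\) satisfies
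\[
 U(0)=1,\qquad U(1)=0,\qquad \max_{|z|=1}|U(z)|\le e^{C/\ell}.
\]
Let \(a_k=\sum_{j=1}^q\beta_jz_j^k\) with \(|z_j|=1\). For \(M\ge q\) and \(\ell=\lfloor M/q\rfloor\), write \(\prod_jU(z/z_j)=1+\sum_{k=1}^Mb_kz^k\). This polynomial vanishes at each \(z_j\), so \(a_0=-\sum_kb_ka_k\). Parseval's identity gives \(1+\sum_k|b_k|^2\le e^{Cq^2/M}\). By the Cauchy--Schwarz inequality,
\[
 \sum_{k=0}^M|a_k|^2\le e^{Cq^2/M}\sum_{k=1}^M|a_k|^2 .
\]
The same holds at the other end of the block. Hence extending a block of \(M\ge q\) consecutive terms by \(m\) terms multiplies the sum of squares by at most \(e^{Cq^2m/M}\).

Choose a finite set of nonzero integer vectors \(u\), depending only on \(d\) and \(r\), such that for each \(\omega\in2\Ball\) one of the lines \(\omega+\R u\) meets \((r/2)\Ball\). Such a line meets \(K\) in a segment of length at least \(r\). It contains a point of \(K/2\), so by convexity \(\|\cdot\|_K\) grows at rate at least \(1/3\) beyond the ends of this segment. A progression \(\omega+\frac{2\pi}N\Z u\subseteq\Gamma\) on the line thus has at least \(cN\ge q\) points in \(K\), and at most \(ChN\) points in \((1+h)K\setminus K\). The sum of \(|p|^2\) over the latter is at most \(Cq^2h\) times the sum over the former. For each \(u\), distinct progressions are disjoint. Summing over them and over \(u\) proves \eqref{eq:extra}.

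Now fix the internal randomness of the machine. By \eqref{eq:extra}, a query is determined by the earlier ones under one input if and only if it is so determined under the other, and by the same formula. Delete these queries. The density of a transcript is the product of the conditional densities of its answers. This is the joint Gaussian density for the at most \(q\) points queried along that transcript. The two inputs give the same mean, and their covariance matrices satisfy \(\Sigma\preceq\Sigma'\preceq e^{Cq^2h}\Sigma\). The first density is therefore at most \(\det\Sigma'/\det\Sigma\le e^{Cq^3h}\) times the second. The distance is at most \(1-e^{-Cq^3h}\).
\end{proof}

\begin{theorem}\label{th:sim}
Let \(\alpha,v\in(0,1]\) and \(\mathcal L=\log(N/(\alpha v))\). Consider an analog machine with \(q\ge1\) samples, for an arbitrary task, in one of the following situations.
\begin{enumerate}
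\item[(a)] \(\Theta_3\subseteq\Lambda\), and \(W\) is a Gaussian signal with \(P_W\ge v\) on \(\Theta_3\). Put \(k=Cq(\mathcal L/h)^d\).
\item[(b)] \(\Theta=\Lambda\cap K\), and \(W\) is the Gaussian signal with density \(v\ind_K\). Put \(k=Cq^{3d+1}(\mathcal L/\alpha)^d\).
\end{enumerate}
Then there is a digital machine that reads at most \(k\) samples to \(C\mathcal L\) binary places and has the following property. For every signal \(s\) with spectrum in \(\Theta\) and \(\|s\|_2\le1\), its output on \(s\) is within distance \(\alpha\) of the output of the analog machine on \(s+W\).
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{le:sim}, because \(s^\chi=s\). For (b), put \(h=c\alpha/q^3\). If \(h\ge1/N\), then Lemma~\ref{le:edge} replaces \(W_1\) by \(W_{1+h}\) at cost \(\alpha/2\). Now apply (a) with margin \(rh/(3\sqrt d)\) and error \(\alpha/2\).

If \(h<1/N\), then \(N^d\le k\), and we read all samples with precision \(\tau=\alpha\sqrt v\,N^{-d/2}\). We interpolate them, delete the coefficients outside \(K\), add a copy of \(W\), and run the analog machine. The two Gaussian inputs have the same covariance and are within distance \(\tau N^{d/2}/\sqrt v=\alpha\).
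\end{proof}

\begin{remark}
The noise cannot be omitted. One exact sample of a constant signal reveals all its binary digits, which no number of samples of a prescribed precision can do.
\end{remark}

\section{Algorithms for Bandwidth Estimation}\label{sec:upper}

Two of the algorithms begin by clipping the samples. Use the precision \(\tau=\sqrt\epsilon/40\), and put \(T_0=41/\sqrt\epsilon\). Let \(g\) be the signal with \(g(x)=\tilde f(x)\) if \(|\tilde f(x)|\le T_0\), and \(g(x)=0\) at the other points of \(G\). For admissible \(f\), we have \(\|f-g\|_2\le\tau+1/(T_0-\tau)\le\sqrt\epsilon/20\). By Parseval's identity,
\begin{equation}\label{eq:clip}
 E_f(\sigma)\le\epsilon/2\ \Rightarrow\ E_g(\sigma)\le0.6\,\epsilon,
 \qquad
 E_f(\sigma)>\epsilon\ \Rightarrow\ E_g(\sigma)>0.9\,\epsilon .
\end{equation}

\begin{theorem}\label{th:quantum}
For every band, \(\Qu\le\Qu\occ=O(\epsilon^{-2})\), with an absolute constant. If \(\|\cdot\|_K\) can be evaluated in polynomial time, then the running time is polynomial in \(\log N\) and \(1/\epsilon\).
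\end{theorem}
\begin{proof}
Prepare the uniform superposition over \(G\), and read a sample. Rotate a flag qubit so that it is raised with amplitude \(g(x)/T_0\), and erase the sample by a second query. Apply the Fourier transform and measure. The outcome ``flag raised, frequency \(\omega\)'' has probability \(|\hat g(\omega)|^2/T_0^2\).

Repeat this \(m\) times, where \(m\epsilon/T_0^2\) is a large absolute constant. Output the least \(\sigma\ge0\) such that at most \(0.75\,m\epsilon/T_0^2\) flagged outcomes have \(\|\omega\|_K>\sigma\). By \eqref{eq:clip}, the expected number of flagged outcomes with norm greater than \(B_{\epsilon/2}(f)\) is at most \(0.6\,m\epsilon/T_0^2\). If \(B_\epsilon(f)>0\), the expected number with norm at least \(B_\epsilon(f)\) exceeds \(0.9\,m\epsilon/T_0^2\). By Chebyshev's inequality, the output lies in \([B_\epsilon(f),B_{\epsilon/2}(f)]\) with probability at least \(0.9\). It suffices to evaluate the norms from below with error \(\delta\). The rotation and the Fourier transform have circuits of polynomial size.
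\end{proof}

The classical algorithms use the autocorrelation \(R_f(t)=\sum_\omega|\hat f(\omega)|^2e^{i\omega\cdot t}\). For \(y\in G\), it is the average of \(f(x+y)\overline{f(x)}\) over \(x\in G\).

\begin{lemma}\label{le:poly}
For every band, \(\Di\le C\epsilon^{-2}F_K(c\delta)^2\log^{2d+4}N\).
\end{lemma}
\begin{proof}
On \(\Lambda\) we have \(\|\omega\|_K\le\sigma_0:=\pi\sqrt d/r\). An optimal polytope for \(F=F_K(\delta/(4\sigma_0))\) gives vectors \(a_1,\dots,a_F\) with
\[
 \|\omega\|_K-\delta/4\le\max_i a_i\cdot\omega\le\|\omega\|_K\qquad(\omega\in\Lambda).
\]
For \(0\le\sigma\le\sigma_0\), let \(\psi\) be the trapezoid that rises from \(0\) to \(1\) on \([\sigma,\sigma+\delta/4]\), equals \(1\) up to \(\sigma_0+1\), and then falls to \(0\) at the same rate. The number
\[
 I(\sigma)=\sum_{i}\sum_\omega\psi(a_i\cdot\omega)|\hat f(\omega)|^2
\]
is zero if \(B(f)\le\sigma\), and is always at least \(E_f(\sigma+\delta/2)\).

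The Fourier transform of \(\psi\) has \(L^1\)-norm at most \(C\log(1/\delta)\). Fourier inversion expresses \(I(\sigma)\) through the values \(R_f(ta_i)\), \(t\in\R\). Trigonometric interpolation expresses each of these through the values of \(R_f\) on \(G\), with coefficients of total modulus at most \(C\log^dN\). Hence \(I(\sigma)=\sum_{y\in G}k(y)R_f(y)\), where \(k\) is independent of \(f\) and \(\sum|k|\le A:=CF\log^{d+1}N\).

Draw \(y\) with probability proportional to \(|k(y)|\), and draw \(x\) uniformly. The product \(\tilde f(x+y)\overline{\tilde f(x)}\), multiplied by \(\sum|k|\) and the phase of \(k(y)\), estimates \(I(\sigma)\). With precision \(c\epsilon/A\), its bias is at most \(\epsilon/4\) and its second moment is at most \(CA^2\). An average of \(CA^2\epsilon^{-2}\log(1/\delta)\) copies has error less than \(\epsilon/2\), except with probability \(c/\log(1/\delta)\).

Call \(\sigma\) \emph{low} if the estimate exceeds \(\epsilon/2\). Declare \(-\delta/2\) low, and values beyond \(\sigma_0\) not low. Binary search on \((\delta/2)\Z\) finds, with \(C\log(1/\delta)\) tests, a low \(b\) such that \(b+\delta/2\) is not low. If all estimates are accurate, then \(b<B(f)\) and \(E_f(b+\delta)\le\epsilon\).
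\end{proof}

For the ball it is much cheaper to use all pairs from two sets of samples, as in the classical algorithms for Forrelation \cite{AA,BGGS}. We apply this idea on each dyadic scale.

\begin{lemma}\label{le:ballupper}
For \(K=\Ball\) and \(d\ge2\), we have \(\Di\occ\le C_\epsilon\,\delta^{-(d-1)/2}\log(1/\delta)\).
\end{lemma}
\begin{proof}
Let \(\phi(\omega)=\sum_{y\in\Z^d}k(y)e^{i\omega\cdot y}\) be the indicator of the points whose Euclidean distance from \(2\pi\Z^d\) exceeds \(\sigma\). On \(\Lambda\), this distance is \(|\omega|\). On each coordinate circle of the torus, \(\phi\) is the indicator of an arc. Parseval's identity thus gives
\begin{equation}\label{eq:perimeter}
 \sum_y|k(y)|^2|e^{iuy_\nu}-1|^2\le|u|\qquad(u\in\R,\ 1\le \nu\le d).
\end{equation}
Let \(\phi_j\) be the Fej\'er mean with coefficients \(k(y)\prod_\nu(1-2^{-j}|y_\nu|)_+\). Then \(0\le\phi_j\le1\), and \(|\phi_j-\phi|\le C/(2^j\delta)\) at those \(\omega\in\Lambda\) with \(\bigl||\omega|-\sigma\bigr|\ge\delta/4\). For a suitable \(J\) with \(2^J\le C/(\epsilon\delta)\), the number \(I(\sigma)=\sum_\omega\phi_J(\omega)|\hat g(\omega)|^2\) satisfies
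\begin{equation}\label{eq:sandwich}
 E_g(\sigma+\delta/4)-\epsilon/20\le I(\sigma)\le E_g(\sigma-\delta/4)+\epsilon/20 .
\end{equation}
Let \(k_j\) be the coefficient sequence of \(\phi_j-\phi_{j-1}\), with \(\phi_{-1}=0\), and put \(\ell=2^j\). This sequence is supported in \((-\ell,\ell)^d\), and convolution with it has norm at most one on \(\ell^2(\Z^d)\). For \(j\ge1\), we have \(|k_j(y)|\le C|k(y)||y|/\ell\). Hence \eqref{eq:perimeter} with \(u=1/\ell\) gives \(\sum|k_j|^2\le C/\ell\), which is also true for \(j=0\).

Choose \(z\in G\) uniformly, and regard \(g\) as periodic on \(\Z^d\). Draw \(X_1,\dots,X_m\) uniformly from the integer points of \(z+[0,\ell)^d\), and \(Y_1,\dots,Y_m\) from those of \(z+[-\ell,2\ell)^d\), all independently given \(z\). Put
\[
 H(x,y)=(3\ell)^dk_j(y-x)g(y)\overline{g(x)},\qquad
 Z_j=m^{-2}\sum_{a,b}H(X_a,Y_b).
\]
Then \(\E Z_j=\sum_yk_j(y)R_g(y)\), so \(\sum_{j\le J}\E Z_j=I(\sigma)\). Given \(z\), we have \(\E|H|^2\le CT_0^4\ell^{d-1}\). By the convolution bound, the conditional means \(\E(H\mid X)\) and \(\E(H\mid Y)\) have mean square at most \(3^dT_0^4\). Expanding the square gives
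\[
 \E|Z_j|^2\le CT_0^4\,(1+\ell^{d-1}/m^2).
\]
Take \(m=\lceil\ell^{(d-1)/2}\rceil\), average \(CT_0^4\epsilon^{-2}(J-j+1)^2\) independent copies of \(Z_j\), and sum over \(j\). The result is within \(\epsilon/20\) of \(I(\sigma)\) with probability at least \(0.9\). Since \(d\ge2\), the number of samples is at most
\[
 C_\epsilon\sum_{j\le J}2^{j(d-1)/2}(J-j+1)^2\le C_\epsilon\,\delta^{-(d-1)/2}.
\]
The sampling positions do not depend on \(\sigma\). Medians of the real parts over \(C\log(1/\delta)\) repetitions are thus accurate for all \(\sigma\in(\delta/4)\Z\cap[0,\pi\sqrt d+1]\) at once, with probability at least \(2/3\). Take the least such \(\sigma\) whose estimate is at most \(0.75\,\epsilon\). By \eqref{eq:sandwich} and \eqref{eq:clip}, we have \(B_\epsilon(f)\le\sigma+\delta/4\) and \(\sigma-\delta/2\le B_{\epsilon/2}(f)\). Output \(\sigma-\delta/2\).
\end{proof}

\section{Indistinguishable Signals with Different Bandwidths}\label{sec:lower}

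The next lemma is a variant of the Gaussian distinguishing bound of \cite{AA}. Its proof follows the interpolation approach of \cite{RT,BS}, with a Gaussian form of the second-level bound for decision trees \cite{Tal}.

\begin{lemma}\label{le:gauss}
Let \(Y_0,Y_1\) be centered Gaussian vectors in \(\R^m\) whose covariance matrices differ by at most \(\eta\) in every entry. Let \(Z\) be an independent standard Gaussian vector. If a machine adaptively reads \(k\) coordinates, then its acceptance probabilities on \(Y_0+Z\) and \(Y_1+Z\) differ by at most \(C\eta k\sqrt{\log(2m)}\).
\end{lemma}
\begin{proof}
We may assume that the machine is deterministic and reads exactly \(k\le m\) distinct coordinates. Let \(F\) be the indicator of acceptance, let \(H(y)=\E F(y+Z)\), and let \(\Delta\) be the covariance matrix of \(Y_1\) minus that of \(Y_0\). The function \(H\) is smooth with bounded derivatives. Taking \(Y_0,Y_1\) independent, Gaussian integration by parts gives
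\[
 \E H(Y_1)-\E H(Y_0)=\frac12\int_0^1\sum_{i,j}\Delta_{ij}\,
 \E\,\partial_i\partial_jH\bigl(\sqrt\theta\,Y_1+\sqrt{1-\theta}\,Y_0\bigr)\,d\theta .
\]
For fixed \(y\),
\[
 \sum_{i,j}\Delta_{ij}\partial_i\partial_jH(y)
 =\E\Bigl[F(y+Z)\sum_{i,j}\Delta_{ij}(Z_iZ_j-\ind_{i=j})\Bigr].
\]
Let \(i_1,\dots,i_k\) be the coordinates read, and put \(g_t=Z_{i_t}\). Given the transcript, the other coordinates of \(Z\) are independent standard Gaussians. The inner sum may therefore be replaced by
\[
 X=\sum_{t=1}^k\bigl(\Delta_{i_ti_t}(g_t^2-1)+2g_tM_{t-1}(i_t)\bigr),
 \qquad M_t(j)=\sum_{s\le t}\Delta_{i_sj}\,g_s .
\]
Each \(g_t\) is standard Gaussian given the past, and the past determines \(i_t\). Hence \(\E e^{uM_t(j)}\le e^{u^2\eta^2k/2}\) for all real \(u\), and a union bound gives \(\E\max_jM_t(j)^2\le C\eta^2k\log(2m)\). The summands of \(X\) are martingale differences, so \(\E X^2\le C\eta^2k^2\log(2m)\). Since \(|F|\le1\), the claim follows.
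\end{proof}

For a finite measure on \(\R^d\), write \(\hat\mu(x)=\int e^{i\omega\cdot x}\,d\mu(\omega)\). From now on, \(\lambda=\log(1/\delta)\).

\begin{lemma}\label{le:reduction}
Let \(\mu_0,\mu_1\) be probability measures supported in \((1-\delta)K\) and \((1+3\delta)K\), respectively. Suppose that \(\mu_1\) gives mass at least \(\beta\) to the boundary of \((1+3\delta)K\), and that \(|\hat\mu_0-\hat\mu_1|\le\eta\) on \(\R^d\). If \(\epsilon\le10^{-4}\beta\), then
\[
 \An\ge c\min\bigl\{\delta^{-1/3},\ \eta^{-1/(3d+1)}\lambda^{-1/2}\bigr\},
 \qquad
 \An\occ\ge c_\epsilon\,\eta^{-1}\lambda^{-d-1/2}.
\]
\end{lemma}
\begin{proof}
An admissible signal remains admissible when its period is regarded as a larger power of two. We may thus take the least \(N\) allowed by \eqref{eq:standing}, so that \(\log N\le C\lambda\).

\emph{The signals.} Round each coordinate of a frequency independently to one of its two neighbors in \(\frac{2\pi}N\Z\), preserving its mean. This changes \(\|\omega\|_K\) by at most \(\delta\) and turns \(\mu_i\) into a measure \(\nu_i\) on \(\Lambda\). Poisson summation for the tent function gives
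\[
 \hat\nu_i(x)=\sum_{k\in\Z^d}\hat\mu_i(x+Nk)
 \prod_{j=1}^d\Bigl(\frac{\sin\pi(k_j+x_j/N)}{\pi(k_j+x_j/N)}\Bigr)^2 .
\]
The weights sum to one, so \(|\hat\nu_0-\hat\nu_1|\le\eta\). Let \(s_i\) be the Gaussian signal with \(\E|\hat s_i(\omega)|^2=\nu_i(\{\omega\})/32\). The spectrum of \(s_0\) lies in \(K\), and that of \(s_1\) in \((1+4\delta)K\). The covariances of the real and imaginary parts of their samples differ by at most \(\eta\).

Suppose that an analog machine solves one of the two problems with \(q\) samples. Clearly \(q\ge1\). Put \(f_i=s_i+W\), with an independent Gaussian signal \(W\) chosen as follows.
\begin{itemize}
\item For the occupied bandwidth, let \(P_W\equiv v=\epsilon/200\), \(\Theta=\Lambda\cap2\Ball\) and \(h=1/3\).
\item For the actual bandwidth, let \(v=1/32\) and \(W=W_{1+h_0}\). Here \(h_0=c/q^3\), with \(c\) so small that the distance in Lemma~\ref{le:edge} is at most \(0.01\). If \(h_0<8\delta\), then \(q\ge c\delta^{-1/3}\) and we are done. Otherwise, let \(\Theta=\Lambda\cap(1+h_0/2)K\) and \(h=rh_0/(6\sqrt d)\).
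\end{itemize}
In both cases, \(\Theta\) contains the spectra of the \(s_i\), we have \(\Theta_3\subseteq\Lambda\), and \(P_W=v\) on \(\Theta_3\).

\emph{The machine separates \(f_0\) from \(f_1\).} All samples have variance at most \(1/16\). Hence \(\E\|f_i\|_4^4\le1/128\), and \(f_i\) is admissible with probability at least \(0.99\). The energy \(X\) of \(f_1\) at frequencies with \(\|\omega\|_K\ge1+2\delta\) is a sum of independent exponential variables, and \(\E X\ge\beta/32\). Therefore
\[
 \Pr(X\le\epsilon)\le e\,\E e^{-X/\epsilon}\le\frac{e}{1+\E X/\epsilon}<0.01 .
\]
So on \(f_1\) the output exceeds \(1\) with probability at least \(2/3-0.02\).

On \(f_0\), this probability is at most \(1/3+0.02\). For the occupied bandwidth, the reason is that \(\Pr(E_{f_0}(1)>\epsilon/2)\le2v/\epsilon=0.01\). For the actual bandwidth, Lemma~\ref{le:edge} lets us replace \(f_0\) by \(s_0+W_1\) at cost \(0.01\). This signal has bandwidth at most \(1\) and is admissible with probability at least \(0.99\).

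\emph{Passage to the grid.} Take \(\chi\) from Lemma~\ref{le:sim}, with \(\alpha=0.01\) and \(v/2\) in place of \(v\). In distribution, \(W=Z^\chi+W'\), where \(Z\) and \(W'\) are independent Gaussian signals with densities \(v/2\) and \(P_W-v\chi^2/2\). The latter is nonnegative, and is at least \(v/2\) on \(\Theta_3\). Thus \(f_i\) has the law of \((s_i+Z)^\chi+W'\). Since \(\E\|s_i+Z\|_2\le1\), Lemma~\ref{le:sim} gives a machine that reads
\[
 k\le Cq\bigl(h^{-1}\log(N/v)\bigr)^d
\]
grid values and separates \(s_0+Z\) from \(s_1+Z\) with advantage at least \(1/3-0.06\). The real and imaginary parts of the grid values of \(Z\) are independent with variance \(v/4\). After rescaling, Lemma~\ref{le:gauss} yields \(\eta k\sqrt\lambda\ge cv\). In the two cases, this reads \(\eta q\lambda^{d+1/2}\ge c_\epsilon\) and \(\eta q^{3d+1}\lambda^{d+1/2}\ge c\).
\end{proof}

\section{The Shape of the Band and the Quantum Advantage}\label{sec:geometry}

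It remains to construct the measures. On a sphere, surface measure has Fourier decay. On a general convex surface it need not, since most of the area may lie in a few flat pieces. We select patches that no small family of hyperplanes can account for.

\begin{lemma}\label{le:measure}
Let \(d\ge2\). There is a probability measure \(\mu\) on \(\partial K\) such that
\[
 \bigl|\hat\mu((1+3\delta)x)-\hat\mu((1-\delta)x)\bigr|\le C\lambda\,F_K(\delta^{1/3})^{-1/(2d)}
 \qquad(x\in\R^d).
\]
\end{lemma}
\begin{proof}
Put \(\gamma=r\delta^{1/3}/4\) and \(F=F_K(\delta^{1/3})\). For a unit vector \(e\), consider the double cap
\[
 D_e=\{\xi\in\partial K:|e\cdot\xi|>H_K(e)-\gamma\}.
\]

\emph{Choice of the centers.} Let \(X_0\) be a \(\gamma\)-net of \(\partial K\) with at most \((3/\gamma)^d\) points. Put
\[
 \theta=\min_{\emptyset\ne X\subseteq X_0}\ \max_{|e|=1}\ \frac{|X\cap D_e|}{|X|}.
\]
We repeatedly choose a double cap that covers a fraction at least \(\theta\) of the points not yet covered. This covers \(X_0\) by \(D_{e_1},\dots,D_{e_M}\), where \(M\le1+\theta^{-1}\log|X_0|\) and \(M\le|X_0|\). Each \(\xi\in\partial K\) then satisfies
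\[
 |e_i\cdot\xi|\ge H_K(e_i)-2\gamma\ge(1-2\gamma/r)H_K(e_i)
\]
for some \(i\). The polytope \(\{\omega:|e_i\cdot\omega|\le H_K(e_i)\text{ for all }i\}\) therefore lies between \(K\) and \((1+\delta^{1/3})K\). Hence \(F\le2M\), and the two bounds on \(M\) give
\begin{equation}\label{eq:theta}
 \theta\le C\lambda/F,\qquad \delta^{1/6}\le CF^{-1/(2d)} .
\end{equation}
Fix a set \(X\) that attains the minimum.

\emph{The patches.} For \(\xi\in X\), put \(\xi'=\xi/|\xi|\). On the orthogonal projection of \(K\) to \(\xi^\perp\), define \(g(u)=\max\{s:u+s\xi'\in K\}\). This function is concave and bounded by one in modulus. It is therefore \((4/r)\)-Lipschitz on \(|u|\le r/2\). Put \(C_1=1+4/r\) and \(\rho=\gamma/(4C_1)\). Let \(\mu_\xi\) be the image of the uniform distribution on \(\{u\in\xi^\perp:|u|\le\rho\}\) under \(u\mapsto u+g(u)\xi'\). We claim that
\begin{equation}\label{eq:patch}
 |\hat\mu_\xi(te)|\le\frac{C}{t\gamma^2}\qquad\text{if }t>0\text{ and }\xi\notin D_e .
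\end{equation}
Replacing \(e\) by \(-e\), we may assume \(e\cdot\xi'\ge0\). Then \(\Phi(u)=e\cdot u+(e\cdot\xi')g(u)\) is concave. It attains the value \(H_K(e)\ge\Phi(0)+\gamma\) at a point \(u_*\) with \(0<|u_*|\le1\). If \(|u|\le\rho\) and \(a\) is a supergradient of \(\Phi\) at \(u\), then \(|a|\le C_1\) and
\[
 a\cdot u_*\ge\Phi(u_*)-\Phi(u)+a\cdot u\ge\gamma-2C_1\rho=\gamma/2 .
\]
On every chord of \(\{|u|\le\rho\}\) parallel to \(u_*\), the phase \(\Phi\) thus has a monotone slope of at least \(\gamma/2\). Substituting \(\Phi\) as the variable and using the second mean value theorem, we bound the integral of \(e^{it\Phi}\) over the chord by \(C/(t\gamma)\). Integration over the chords gives the bound \(C/(t\gamma\rho)\), which is \eqref{eq:patch}.

\emph{The measure.} Let \(\mu\) be the average of the \(\mu_\xi\), \(\xi\in X\). Each double cap contains at most a fraction \(\theta\) of \(X\), so \(|\hat\mu(x)|\le\theta+C/(\gamma^2|x|)\). The difference in the lemma is also at most \(4\delta|x|\), since \(K\subseteq\Ball\). It is therefore at most
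\[
 2\theta+\min\bigl\{4\delta|x|,\ C/(\gamma^2|x|)\bigr\}\le2\theta+C\sqrt\delta/\gamma\le2\theta+C\delta^{1/6}.
\]
Now use \eqref{eq:theta}.
\end{proof}

\begin{theorem}\label{th:geometry}
Let \(K\subseteq\R^d\) be any band. Assume \eqref{eq:standing} and \(\epsilon\le10^{-4}\). Then the complexities of the actual bandwidth problem satisfy
\[
 \frac{c\,F_K(\delta^{1/3})^{1/(6d^2+2d)}}{\log(1/\delta)}
 \le\An\le\Di\le C\epsilon^{-2}F_K(c\delta)^2\log^{2d+4}N .
\]
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{le:poly}. For \(d=1\), we have \(F_K\equiv2\), and the lower bound is trivial. For \(d\ge2\), let \(\mu_0,\mu_1\) be the dilates by \(1-\delta\) and \(1+3\delta\) of the measure in Lemma~\ref{le:measure}. Apply Lemma~\ref{le:reduction} with \(\beta=1\) and \(\eta=C\lambda F_K(\delta^{1/3})^{-1/(2d)}\). The second term of the minimum there has at least the required size. By \eqref{eq:theta}, so does the first.
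\end{proof}

\begin{corollary}\label{co:dichotomy}
Fix \(K\) and \(\epsilon\le10^{-4}\). Let \(\delta=2^{-n}\), and let \(N\le2^{O(n)}\) satisfy \eqref{eq:standing}. Then \(\Qu=O(1)\), and the following are equivalent:
\begin{enumerate}
\item \(\An\) is bounded by a polynomial in \(n\);
\item \(\Di\) is bounded by a polynomial in \(n\);
\item \(F_K(2^{-n})\) is bounded by a polynomial in \(n\).
\end{enumerate}
Likewise, if one of these three quantities is \(2^{\Omega(n)}\), then all of them are.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{th:quantum} and~\ref{th:geometry} with the monotonicity of \(F_K\).
\end{proof}

Intervals and polytopes are in the polynomial case. If \(d\ge2\) and \(\partial K\) is \(C^2\) with positive curvature, then \(F_K(\delta)\) is of order \(\delta^{-(d-1)/2}\) \cite{Gru}, so these bands are in the exponential case. For the ball, we obtain more.

\begin{theorem}\label{th:ball}
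Let \(d\ge2\) and \(K=\Ball\). Assume \eqref{eq:standing} and \(\epsilon\le2^{1-d}\,10^{-4}\). Then
\[
 \frac{c_\epsilon\,\delta^{-(d-1)/2}}{\log^{d+1/2}(1/\delta)}
 \le\An\occ\le\Di\occ\le C_\epsilon\,\delta^{-(d-1)/2}\log(1/\delta).
\]
For the actual bandwidth, \(\An\ge c\,\delta^{-(d-1)/(6d+2)}/\sqrt{\log(1/\delta)}\).
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{le:ballupper}. For \(0\le j\le d\), let \(m_j\) be the uniform probability measure on the sphere of radius \(1+3\delta-4j\delta\ge1/2\). Put
\[
 \mu_0=2^{1-d}\sum_{j\text{ odd}}\binom dj m_j,\qquad
 \mu_1=2^{1-d}\sum_{j\text{ even}}\binom dj m_j .
\]
These probability measures satisfy the support conditions of Lemma~\ref{le:reduction} with \(\beta=2^{1-d}\). Let \(\Psi(t)\) be the average of \(e^{it\omega_1}\) over the unit sphere. The Fourier transform of a smooth density on the sphere is \(O(|x|^{-(d-1)/2})\) \cite[Chapter~VIII, \S3]{Ste}. Hence \(\Psi\) and \(\Psi^{(d)}\) are \(O(t^{-(d-1)/2})\). Up to a constant factor, \(\hat\mu_1(x)-\hat\mu_0(x)\) is a difference of order \(d\) and step \(4\delta\) of the function \(\rho\mapsto\Psi(\rho|x|)\). Thus
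\[
 |\hat\mu_1(x)-\hat\mu_0(x)|\le C\min\{1,(\delta|x|)^d\}\,|x|^{-(d-1)/2}\le C\delta^{(d-1)/2}.
\]
Both lower bounds follow from Lemma~\ref{le:reduction}.
\end{proof}

\begin{remark}
The exponential separation also holds if the grid samples are required to be bounded by one. With probability at least \(0.99\), the signals in the proof of Lemma~\ref{le:reduction} are bounded by \(C\sqrt\lambda\) on \(G\). We can use this event in place of admissibility and divide the signals by \(C\sqrt\lambda\). The lower bounds then hold for the energy threshold \(\epsilon/(C^2\lambda)\), for which the quantum machine needs \(O(\lambda^2/\epsilon^2)\) samples.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For periodic signals in fixed dimension and machines that use point samples, the three questions have the following answers.
\begin{enumerate}
\item If the signal contains weak Gaussian noise in its band, then exact values and freely chosen positions give at most a polynomial saving, up to logarithmic factors, whatever the task. If the noise also fills a fixed guard band, the saving is at most polylogarithmic.
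\item In the setting of Corollary~\ref{co:dichotomy}, bandwidth estimation has a superpolynomial quantum advantage exactly when the band has no polytope approximations of polynomial size. The analogy with period finding thus gives no exponential advantage for the signals of one variable studied in \cite{BBM}, but it does for images.
\item For the isotropic occupied bandwidth with \(d\ge2\), a constant number of quantum samples replaces \(\delta^{-(d-1)/2}\) classical ones, up to logarithmic factors.
\end{enumerate}

Maass and Orponen \cite{MO} showed that noise in every computation step limits the power of analog computers. In Theorem~\ref{th:sim}, both the computation and the measurements are exact. Extrapolation inequalities for sparse exponential sums on an interval are known in sharper forms than we need \cite{Erd,Zha}. Here they are used with the roles of time and frequency exchanged.

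Estimating the energy in a frequency interval from random samples is a standard step in sparse Fourier algorithms \cite{GGIMS}. The contrast between polytopes and balls has a classical counterpart in the Lebesgue constants of multiple Fourier series, which grow polylogarithmically for the former and with exponent \((d-1)/2\) for the latter \cite{Lif}. Spheres occur in quantum algorithms for hidden structures over finite fields \cite{CSV}, and in Liu's curvelet algorithms \cite{Liu}, where the conjectured advantage concerns growing dimension. Exponential separations for other spectral properties are known for Boolean functions; see \cite{AA} and, recently, \cite{Che}.

Our lower bounds count samples. They do not give time lower bounds for signals presented by programs, and they do not cover devices that integrate a signal continuously, such as integrate-and-fire circuits or optical Fourier processors. For such devices, the question in \cite{BBM} is not settled here. The exponent for the actual bandwidth also remains open. For the disc, our results place it between \(1/14\) and \(1/2\).

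\end{document}
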